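# FAST TENSOR CONTRACTION VIA WEIGHT DECAY: A DICHOTOMY FOR PRODUCT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central aim of mechanistic interpretability is to predict which algorithm a regularizer selects. Anonymous (2026) computed the norm that a product network pays for a Fourier feature, and used it to count the features of modular addition. A matrix-valued feature, or any other tensor contraction, raises a further question, because it can be computed in many ways. The direct way spends one neuron on each term of the sum.

We determine, for every contraction, whether weight decay keeps the direct algorithm in a one-hidden-layer product network. Form the hypergraph whose vertices are the operands and the output and whose edges are the indices, and let every index have range $d$. If the hypergraph is 2-colourable, the direct network has minimum norm for all $d$. If it is not, an exact network has polynomially smaller norm and polynomially fewer neurons as $d\to\infty$. In that case, at any width that can hold the direct network, every global minimizer of the population squared loss with isotropic inputs and fixed weight decay also uses polynomially fewer neurons, and its relative error vanishes. The exponent saved may be very small, and we make no claim about gradient descent.

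For composition in finite groups with real irreducible representations, we deduce the maximum margin over networks whose logits are class functions of the offset. The price of a representation depends on the parity of the number of operands.

## 1 INTRODUCTION

Morwani et al. (2024) characterized maximum-margin networks for modular addition and for a class of finite groups, under a norm matched to the homogeneity degree $\nu$. Their construction spends on the order of $d^3$ neurons on a representation of dimension $d$, as schoolbook matrix multiplication does. Anonymous (2026) passed from the matched norm to every $L_{2,b}$ norm with $2\le b\le\nu$, including ordinary weight decay ($b=2$). For $b<\nu$ the price of an amplitude is concave, and interference-free maximizers use $\Theta(\log p)$ frequencies, each carried by exactly $\nu$ neurons. That analysis is confined to cyclic groups.

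Beyond cyclic groups, a feature is a product of matrices, and its price is the least norm of an algorithm for that product. Concavity rewards using fewer neurons, but fast algorithms rely on cancellation, which needs larger weights. Strassen's (1969) algorithm loses this trade. By Dumas et al. (2024), every seven-neuron network for $2\times2$ matrices has squared norm at least 30, against 24 for the schoolbook network. Numerical searches for fast algorithms impose the small width by hand (Tichavský, 2021; Andreini et al., 2026).

We ask when the norm alone forces a fast algorithm, and we answer the question for all tensor contractions (einsum expressions) in one-hidden-layer product networks. Our results are:

- **A dichotomy.** Under weight decay, the direct algorithm has minimum norm at all sizes exactly when the index hypergraph is 2-colourable. Otherwise it loses by a power of the dimension (Theorem 9). Matrix multiplication already loses at size 32 (Proposition 11).
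- **The same dichotomy for regularized minimizers.** For the population squared loss at sufficient width, 2-colourability decides whether global minimizers need a neuron for every term or use polynomially fewer (Theorem 12).
- **A parity law for group features.** For real representations and class-function logits, the direct algorithm is optimal with an odd number of operands. With an even number and $b<\nu$, large representations are polynomially cheaper, and maximizers cannot compute them with rank-one neurons (Theorem 13).

## 2 PRELIMINARIES

**Product networks.** Fix $n\ge2$ operands and put $\nu=n+1$. The *slots* $V=\{1,\dots,\nu\}$ are the operands and the output, and each carries a real Euclidean space. A neuron is $\omega_i=(u_{i1},\dots,u_{i\nu})$, and a network of width $m$ computes

$$f(\theta,X)=\sum_{i=1}^m u_{i\nu}\prod_{v=1}^n\langle u_{iv},X_v\rangle .$$

Its *table* is the tensor $T_\theta=\sum_i u_{i1}\otimes\cdots\otimes u_{i\nu}$, which we also write as a multilinear form in $X_1,\dots,X_\nu$. The penalty is $\|\theta\|_{2,b}^b=\sum_i\|\omega_i\|_2^b$ with $2\le b\le\nu$. We write $r:=b/\nu$.

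**Contractions.** A *pattern* $\mathcal H$ is a finite list of non-empty subsets of $V$, called *edges*. There is one edge for each index, consisting of the slots in which that index appears. The contraction with index range $d$ is

$$T_{\mathcal H}(d):=\sum_{\alpha\in[d]^{\mathcal H}}\ \prod_{v\in V}X_v\big(\alpha_e:e\ni v\big).$$

It has $N:=d^{|\mathcal H|}$ terms. The *direct network* has one neuron for each term, and its weights are standard basis vectors. A product of $n$ matrices is the cycle $C_\nu$, so ordinary matrix multiplication is the triangle.

**Colourings.** A set $S\subseteq V$ *cuts* an edge that meets both $S$ and $V\setminus S$. The pattern is *2-colourable* if some $S$ cuts every edge. A set is *independent* if it contains no edge. A *near-pencil* consists of a hub $h$, a rim $R\not\ni h$ with $|R|\ge2$, the edge $R$, and the spokes $\{h,v\}$ for $v\in R$. The triangle is the smallest near-pencil.

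## 3 THEORETICAL APPROACH

### 3.1 The price of a table

The *amplitude* of a neuron is $c_i:=\prod_v\|u_{iv}\|_2$. By AM–GM, $\|\omega_i\|_2^b\ge\nu^{b/2}c_i^r$, and rescaling the factors to equal norm gives equality. The least penalty of a network with table $T$ is therefore $\nu^{b/2}\Psi_r(T)$, where

$$\Psi_r(T):=\inf_{T_\theta=T}\ \sum_i c_i^r .$$

We call $\Psi_r$ the *price*. This reduction is standard, and it underlies the price of a Fourier feature in Anonymous (2026). The direct network shows that $\Psi_r(T_{\mathcal H}(d))\le N$. To control width and price together, our upper bounds use

$$\Phi_r(T):=\inf_{T_\theta=T}\ \sum_i\max(1,c_i)^r\ \ge\ \Psi_r(T).$$

**Lemma 1** (rules for prices)**.** *Let $0<r\le1$. Both $\Psi_r$ and $\Phi_r$ are subadditive under sums and submultiplicative under slotwise Kronecker products. Neither increases when a linear map of operator norm at most one is applied in a slot. The infimum defining $\Psi_r$ is attained. (Proof: Appendix A.1.)*

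### 3.2 Cuts and compression

Lower bounds come from reading the table as a matrix across a partition of the slots.

**Lemma 2** (cut bound)**.** *For any number of slots, any $0<r\le1$ and any $S\subseteq V$,*

$$\Psi_r(T_{\mathcal H}(d))\ \ge\ \prod_{e\text{ cut by }S}d\ \prod_{e\text{ not cut}}d^{\min(1,\,|e|r/2)} .$$

*(Proof: Appendix A.2.)*

At $b=\nu$ the direct network is therefore optimal for every pattern without singleton edges. For the triangle this recovers the nuclear norm $d^3$ of matrix multiplication (Derksen, 2016), which Dai & Lim (2023) relate to numerical stability.

For upper bounds we allow unequal index ranges $\mathbf q=(q_e)$. We also allow empty edges, which multiply the table by $q_e$. The *volume* is $\prod_e q_e$.

**Definition 3** (compressible pattern)**.** A pattern is *compressible* at exponent $r$ if $\Phi_r(T_{\mathcal H}(\mathbf q))<\prod_e q_e$ for some $\mathbf q$.

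Adding edges preserves compressibility, since the new indices may be given range one.

**Lemma 4** (amplification)**.** *If $\mathcal H$ is compressible, then $\Phi_r(T_{\mathcal H}(d))=O(d^{|\mathcal H|-\varepsilon})$ for some $\varepsilon>0$. (Proof: Appendix A.3.)*

One strict saving thus suffices. Moreover, an error term with a compressible pattern can be cancelled at a negligible fraction of its volume.

## 4 TENSOR CONTRACTIONS

**Two terms in one neuron.** Suppose that two terms of the sum use different variables in the slots of a set $Y$ and the same variables elsewhere. Adding their variables slot by slot gives one neuron that computes both terms, at price $2^{|Y|r/2}$ in place of $2$. It also produces interference, namely the products that take some variables from each term.

With $Y=V$ this is the aggregation technique of Pan (1980). Under weight decay it saves nothing, because $2^{\nu r/2}=2$. The two terms must share a slot, and their interference must still be cheap.

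**Definition 5** (mixing set)**.** Let $Y\ne\emptyset$ be the union of the edges that it contains. For $\emptyset\ne S\subsetneq Y$, the *hybrids* are the sets

$$(e\cap S)\cup(e'\setminus S),\qquad e,e'\in\mathcal H,\quad e,e'\subseteq Y .$$

The pattern $\mathcal H_S$ has one hybrid for each ordered pair $(e,e')$, together with the edges of $\mathcal H$ not contained in $Y$. We call $Y$ *mixing* if, for every such $S$, some hybrid is independent in $\mathcal H$.

**Lemma 6** (aggregation)**.** *Let $Y\neq\emptyset$ be the union of the edges that it contains. If $|Y|r<2$ and every $\mathcal H_S$ is compressible, then $\mathcal H$ is compressible.*

*Informal Proof (Appendix B.1).* Arrange the indices of the edges inside $Y$ as the rows of a square array, and pair each term with the term given by the transposed array. The interference in which the slots of $S$ read the first term is then a contraction with pattern $\mathcal H_S$. Lemma 4 cancels it cheaply. □

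Taking $e=e'$ shows that $\mathcal H_S$ contains every edge of $\mathcal H$. If $Y$ is mixing, then $\mathcal H_S$ has strictly fewer independent sets, which permits an induction. Only one family can stop it.

**Lemma 7** (structure)**.** *Suppose that $\mathcal H$ is not 2-colourable, that its edges have size at least two, and that no edge contains another. Then $\mathcal H$ has a mixing set $Y\ne V$, or $\mathcal H$ is a near-pencil.*

*Informal Proof (Appendix B.2).* The minimal transversals of $\mathcal H$ intersect pairwise. Remove one vertex from all of them and keep the minimal sets. If the result is connected, its support is mixing. If it is disconnected for every vertex, an exchange argument shows that the smallest transversals are pairs, and this forces a near-pencil. □

**Near-pencils.** This family contains matrix multiplication and needs a different construction.

**Lemma 8** (twisting)**.** *Let $0<r<1$. A near-pencil whose rim satisfies $|R|r<2$ is compressible. So is every odd cycle.*

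*Informal Proof (Appendix B.3).* Permute the entries of the hub by an involution that depends on the rim index. Two involutions can be chosen so that the twisted table $\tilde T$ is compressible by aggregation on the rim. Each involution has an eigenbasis of product vectors. In those bases, $T+\tilde T$ has about half as many terms as $T$, each of amplitude two. After passing to Kronecker powers, the identity $T=(T+\tilde T)-\tilde T$ gives relative cost $2^{r-1}+o(1)$. □

Sharing a factor between two products is familiar from algorithms for symmetric contractions (Solomonik & Demmel, 2021). Here the inputs have no symmetry, and the sum $T+\tilde T$ converts a saving for the twisted problem into a saving for the original one.

**Theorem 9** (dichotomy)**.** *Fix a pattern $\mathcal H$ on $\nu\ge3$ slots, and let $2\le b<2\nu/(\nu-1)$, a range that includes weight decay.*

1. *If $\mathcal H$ is 2-colourable, then $\Psi_r(T_{\mathcal H}(d))=N$ for every $d$. The direct network has minimum norm.*
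2. *If $\mathcal H$ is not 2-colourable, there is $\varepsilon=\varepsilon(\mathcal H,b)>0$ such that $T_{\mathcal H}(d)$ is computed exactly by a network whose width and penalty are both $O(Nd^{-\varepsilon})$.*

*If every edge has size at most two, the same statements hold for all $2\le b<\nu$.*

*Proof.* Part 1 is Lemma 2. For part 2, note that $r<2/(\nu-1)\le1$. We show that every pattern on $V$ that is not 2-colourable, with empty edges allowed, is compressible. The proof is by strong induction on the number of independent sets.

Discard repeated and non-minimal edges. This changes neither the independent sets nor colourability, and it is enough to compress what remains. An empty edge of range $q$ costs at most $q^r<q$, and a singleton edge costs at most $q^{r/2}<q$. We may therefore assume that all edges have size at least two.

If the pattern is a near-pencil, its rim has size at most $\nu-1$, and Lemma 8 applies. Otherwise Lemma 7 supplies a mixing set with $|Y|\le\nu-1$. Each $\mathcal H_S$ contains $\mathcal H$, so it is not 2-colourable, and it has fewer independent sets. It is compressible by induction, and Lemma 6 compresses $\mathcal H$. Lemma 4 then gives the rate.

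Finally, suppose that all edges have size at most two. A pattern that is not 2-colourable then contains a singleton edge or an odd cycle, and both are compressible for every $r<1$. □

Ignoring norms, the theorem says that the tensor rank of a contraction is polynomially below its number of terms exactly when its pattern is not 2-colourable. For the triangle this is Strassen's theorem, and for odd cycles it is due to Christandl & Zuiddam (2019). For ranks of graph tensors, see also Christandl et al. (2019) and Brand et al. (2026). Rank bounds do not control the weights. The contribution here is the classification of all hypergraphs, with the norm and the width reduced together.

**Corollary 10.** *The range $b<2\nu/(\nu-1)$ cannot be enlarged for general patterns. Given a pattern, it is NP-complete to decide whether its direct network has minimum Euclidean norm for every $d$.*

*Proof.* Take the near-pencil on all $\nu$ slots, which is not 2-colourable, and let $S$ be its hub. Only the rim is uncut, so Lemma 2 gives price $N$ whenever $(\nu-1)r\ge2$. The second claim follows from Theorem 9 at $b=2$ and the NP-completeness of hypergraph 2-colourability (Lovász, 1973). □

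Table 1: Values of $b\in[2,\nu]$ at which the direct network loses polynomially, by Lemma 2 and Theorem 9.

| contraction | pattern | direct network loses |
|---|---|---|
| $Ax$ | path | never |
| $AB$ | triangle | exactly for $b<3$ |
| $ABC$ | 4-cycle | never |
| $ABCD$ | 5-cycle | exactly for $b<5$ |
| $\sum_{j,k}X_{ijk}B_{jl}C_{kl}$ | near-pencil, $\nu=4$ | exactly for $b<8/3$ |
| seven indices, each in three of seven slots | Fano plane | for $b<7/3$; not for $b\ge14/3$ |

**A saving at a small size.** The induction passes through very large dimensions. For matrix multiplication, a construction from the hexacode (Conway & Sloane, 1999) shows that the effect begins much earlier.

**Proposition 11.** *A network of $18{,}432$ neurons multiplies $32\times32$ matrices exactly, with squared Euclidean norm below $0.952$ times that of the direct network of $32{,}768$ neurons. Moreover,*

$$d^{8/3}\ \le\ \Psi_{2/3}(T_{C_3}(d))\ =\ O(d^{2.986}).$$

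*(Proof: Appendix B.4.)*

**How many neurons survive.** A small norm does not by itself imply a small number of neurons, since many of them could be tiny. At a minimizer of a regularized loss this cannot happen. Let $F(X)$ be the output of the contraction, let all input entries be independent with mean zero and variance one, and put

$$\mathcal L(\theta):=\tfrac12\,\mathbb E\|f(\theta,X)-F(X)\|_2^2+\lambda\|\theta\|_{2,b}^b .$$

**Theorem 12** (regularized minimizers)**.** *Let $\mathcal H$ and $b$ be as in Theorem 9, fix $\lambda>0$, and allow any width $m\ge N$.*

1. *If $\mathcal H$ is 2-colourable and $\lambda<\frac12\nu^{-b/2}$, every global minimizer of $\mathcal L$ has at least $N$ non-zero neurons.*
2. *If $\mathcal H$ is not 2-colourable, then as $d\to\infty$ every global minimizer has $O(Nd^{-\varepsilon})$ non-zero neurons and satisfies*
$$\mathbb E\|f(\theta,X)-F(X)\|_2^2=O(d^{-\varepsilon})\ \mathbb E\|F(X)\|_2^2 .$$
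*The constants depend on $\mathcal H$, $b$ and $\lambda$, but not on $m$.*

*Informal Proof (Appendix B.5).* In the first case, a colouring reduces the problem to singular values. In the second, Theorem 9 bounds the optimal objective, and second-order optimality gives every non-zero amplitude a floor independent of $d$. □

The floor is the usual one for $\ell_r$-penalized least squares (Chen et al., 2010). For matrix multiplication with weight decay, every global minimizer therefore uses $O(d^{2.986})$ multiplications and has vanishing relative error, however many neurons it is offered.

## 5 GROUP COMPOSITION

Let $G$ be a non-trivial finite group whose irreducible representations $\rho$ can all be realized over $\mathbb R$, as for the symmetric groups. Write $d_\rho$ and $\chi_\rho$ for their dimensions and characters. The inputs $a_1,\dots,a_n$ are one-hot and the label is $a_1\cdots a_n$. The margin is the least gap between the correct logit and an incorrect one.

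Call a network *clean* if its logit for a candidate $c$ depends only on the conjugacy class of the offset $a_1\cdots a_nc^{-1}$. This excludes all interference, so it is stricter than the interference-free condition of Anonymous (2026).

**Theorem 13** (price of a representation)**.** *Let $2\le b\le\nu$ and $P(d):=d^{-r(1+\nu/2)}\,\Psi_r(T_{C_\nu}(d))$. At all sufficiently large widths, the maximum margin over clean networks with $\|\theta\|_{2,b}\le1$ is*

$$(\nu|G|)^{-\nu/2}\max\Big\{\min_{g\ne1}\sum_\rho y_\rho\Big(1-\frac{\chi_\rho(g)}{d_\rho}\Big)\ :\ \sum_\rho P(d_\rho)\,|y_\rho|^r\le1\Big\}.$$

1. *If $n$ is odd or $b=\nu$, then $\Psi_r(T_{C_\nu}(d))=d^\nu$.*
2. *If $n$ is even and $b<\nu$, then $d^{\nu-1+r}\le\Psi_r(T_{C_\nu}(d))=O(d^{\nu-\varepsilon})$. There is also $d_0=d_0(\nu,b)$ with the following property. If a clean maximizer uses a representation with $d_\rho\ge d_0$, then in every slot some neuron has a Fourier coefficient at $\rho$ of rank at least two.*

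*(Proof: Appendix C.)*

The programme extends the budget-splitting problem of Anonymous (2026), and part 1 makes its prices explicit. A network for $S_k$ with $k\ge5$ and positive margin must use a representation of dimension at least $k-1$. The rank conclusion of part 2 thus applies to all large symmetric groups. He et al. (2026) prove that the Fourier coefficients of quadratic networks become rank one under a small-logit gradient flow. With two operands, large representations and weight decay, clean product networks of that form cannot maximize the margin.

## 6 DISCUSSION

The concave price that makes Fourier features sparse also changes how a feature is computed. For product networks under weight decay, the direct algorithm survives exactly when one partition of the slots cuts every index. In every other case, at large enough sizes, it is cheaper to put several terms in one neuron and to pay for cancelling their interference.

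**Limitations.** The results concern global optima. We report no experiments and do not show that gradient descent reaches these optima. The networks have one hidden layer, so they cannot contract their operands in stages. We do not estimate $\varepsilon$ in general, and for matrix multiplication we locate the exponent only between $8/3$ and $2.986$. For patterns with edges of size three or more, the range $2\nu/(\nu-1)\le b<\nu$ is only partly classified. Theorem 13 assumes real representations and clean logits, and networks with interference may have larger margin.

## APPENDIX

**Appendix organization.** Appendix A contains the general facts about prices. Appendix B contains the constructions, the structure lemma and the analysis of minimizers. Appendix C treats groups. The *cost* of a decomposition is $\sum_i\max(1,c_i)^r$, and its *relative cost* is its cost divided by the volume.

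## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 1

Concatenating two networks adds their tables. Taking all pairwise Kronecker products of their neurons multiplies the tables and the amplitudes, and $\max(1,cc')\le\max(1,c)\max(1,c')$. A map of norm at most one increases no amplitude.

For attainment, write $T=\sum_i c_iZ_i$ with $c_i>0$ and unit rank-one tensors $Z_i$. Suppose that $\sum_i\tau_iZ_i=0$ with $\tau\ne0$. The function $t\mapsto\sum_i(c_i+t\tau_i)^r$ is concave and non-negative on the interval where all coefficients are non-negative. That interval has a finite endpoint, and the minimum is attained at such an endpoint. This removes a neuron without raising the price. We may therefore bound the width by the dimension of the tensor space, and compactness gives a minimizer. □

### A.2 Proof of Lemma 2

*Deleting an edge.* Let $e$ have size $k$, and take any decomposition of $T_{\mathcal H}(d)$. For each $a\in[d]$, restrict the slots of $e$ to the coordinates with $\alpha_e=a$. This gives a decomposition of $T_{\mathcal H-e}(d)$ with amplitudes

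$$c_{ia}=c_i\prod_{v\in e}p_{iv}(a)^{1/2},$$

where each $p_{iv}$ is a probability vector. Let $\bar p_i$ be their average over $v\in e$. By AM–GM,

$$\sum_a c_{ia}^r\ \le\ c_i^r\sum_a\bar p_i(a)^{kr/2}\ \le\ c_i^r\,d^{\max(0,\,1-kr/2)}. \tag{1}$$

Summing over $i$ gives $\Psi_r(T_{\mathcal H}(d))\ge d^{\min(1,kr/2)}\,\Psi_r(T_{\mathcal H-e}(d))$. Delete all uncut edges in this way.

*Flattening.* Read the remaining table as a matrix whose rows belong to the slots of $S$ and whose columns belong to the other slots. Each side sees every index. The matrix thus has one entry equal to one for each term, in distinct rows and columns, and so has that many singular values equal to one.

Rotfel'd's inequality states that $A\mapsto\sum_l\sigma_l(A)^r$ is subadditive for $0<r\le1$ (Thompson, 1976). Neuron $i$ flattens to a rank-one matrix with singular value $c_i$. Hence $\sum_i c_i^r$ is at least the number of terms. □

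### A.3 Proof of Lemma 4

Suppose that $T_{\mathcal H}(\mathbf q)$ has a decomposition of relative cost $\delta<1$. Then $q_*:=\max_e q_e\ge2$. Put $t=\lfloor\log d/\log q_*\rfloor$. By Lemma 1, the table with ranges $q_e^t\le d$ has relative cost at most $\delta^t$.

Divide the range of index $e$ into at most $2d/q_e^t$ intervals of length at most $q_e^t$. The sum over each resulting box is obtained from that table by maps of norm at most one. Therefore

$$\Phi_r(T_{\mathcal H}(d))\le(2d)^{|\mathcal H|}\delta^t,$$

which proves the claim with $\varepsilon=\log(1/\delta)/\log q_*$. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 6

Let $E$ be the list of edges contained in $Y$. Give every other edge range $q$. Give each $e\in E$ the compound index

$$\alpha_e=\big(\kappa_e,(\gamma_{ee'})_{e'\in E}\big)\in\{0,1\}\times[q]^E .$$

Let $T$ be the resulting table. Its volume is $2^{|E|}q^D$, where $D=|E|^2+|\mathcal H|-|E|$ is the number of edges of every $\mathcal H_S$.

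Define $\alpha'$ by flipping all the bits $\kappa_e$, transposing $\gamma$, and keeping the other indices. This is an involution without fixed points. Fix $e_0\in E$ and represent each pair by its member with $\kappa_{e_0}=0$. To each representative assign the neuron

$$\prod_{v\notin Y}X_v(\alpha)\ \prod_{v\in Y}\big(X_v(\alpha)+X_v(\alpha')\big), \tag{2}$$

where $X_v(\alpha)$ is the variable that slot $v$ reads in term $\alpha$.

A slot outside $Y$ reads the same variable in both terms. A slot in $Y$ lies in an edge of $E$, so it sees a flipped bit and reads two distinct variables. Each neuron therefore has amplitude $2^{|Y|/2}$, and together they have relative cost $2^{|Y|r/2-1}$.

Expand equation 2 according to the set $S\subseteq Y$ of slots that read $\alpha$. The choices $S=Y$ and $S=\emptyset$ sum to $T$. Fix any other $S$, fix the bits $\kappa$, and sum over the remaining indices. The coordinate $\gamma_{ee'}$ occurs in $\alpha_e$ and in $\alpha'_{e'}$, so it is read exactly by the slots in $(e\cap S)\cup(e'\setminus S)$. This sum is therefore a copy of $T_{\mathcal H_S}(q)$.

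Subtract these copies, of which there are $2^{|E|-1}$ for each $S$. We obtain

$$\frac{\Phi_r(T)}{2^{|E|}q^D}\ \le\ 2^{|Y|r/2-1}+\frac12\sum_{\emptyset\ne S\subsetneq Y}\frac{\Phi_r(T_{\mathcal H_S}(q))}{q^D}.$$

The first term is less than one. The sum tends to zero as $q\to\infty$ by Lemma 4. □

### B.2 Proof of Lemma 7

Let $\mathcal B$ be the family of inclusion-minimal sets that meet every edge, the *blocker* of $\mathcal H$ (Edmonds & Fulkerson, 1970). We use three facts.

- A set contains an edge if and only if it meets every member of $\mathcal B$. Indeed, a set is independent exactly when its complement meets every edge.
- Any two members of $\mathcal B$ intersect, since two disjoint members would give a 2-colouring.
- No vertex lies in every member, since there are no singleton edges. By the previous fact, every member then has size at least two.

Let $V'=\bigcup\mathcal B$. For $v\in V'$, let $\mathcal B_v$ consist of the minimal sets among $\{B\setminus\{v\}:B\in\mathcal B\}$, and put $Y_v=\bigcup\mathcal B_v$. Call $\mathcal B_v$ *connected* if every $\emptyset\ne S\subsetneq Y_v$ cuts one of its members.

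*Step 1: a connected $\mathcal B_v$ gives a mixing set.* Write $Y=Y_v$, which is non-empty and omits $v$. A subset of $Y$ contains an edge exactly when it meets every member of $\mathcal B_v$.

For $x\in B\in\mathcal B_v$, the set $(Y\setminus B)\cup\{x\}$ meets every member, because no other member is contained in $B$. There is therefore an edge $e\subseteq Y$ with $e\cap B=\{x\}$. In particular, $Y$ is the union of the edges that it contains.

Given $\emptyset\ne S\subsetneq Y$, choose a member $B$ cut by $S$, and choose $x\in B\setminus S$ and $x'\in B\cap S$. Take edges $e,e'\subseteq Y$ with $e\cap B=\{x\}$ and $e'\cap B=\{x'\}$. The hybrid $(e\cap S)\cup(e'\setminus S)$ misses $B$, so it is independent. Thus $Y$ is mixing.

*Step 2: an exchange property.* Assume from now on that no $\mathcal B_v$ is connected. If $v\in C\in\mathcal B$, then $C\setminus\{v\}\in\mathcal B_v$, since no member of $\mathcal B$ properly contains another.

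If $v\notin B\in\mathcal B$, then $B$ meets every member of $\mathcal B_v$. It cannot itself belong to $\mathcal B_v$, as that would make the family connected. Hence some $C\in\mathcal B$ has $v\in C$ and $C\setminus\{v\}\subsetneq B$.

Fix a member $B$ of minimum size. For each $v\in V'\setminus B$, the set $C$ just found has size exactly $|B|$. We can therefore choose $x(v)\in B$ such that

$$B^v:=(B\setminus\{x(v)\})\cup\{v\}\in\mathcal B .$$

*Step 3: the minimum size is two.* Suppose that $|B|\ge3$, and let $x\in B$. Choose a partition of $Y_x$ into two non-empty parts that cuts no member of $\mathcal B_x$. One part contains $B\setminus\{x\}$. The other contains $C_x\setminus\{x\}$ for some $C_x\in\mathcal B$ with $x\in C_x$. In particular, $C_x\cap B=\{x\}$.

Let $v\in C_x\setminus\{x\}$. If $x(v)\ne x$, then $x\in B^v$, so $B^v\setminus\{x\}\in\mathcal B_x$. This set contains $v$ and a vertex of $B\setminus\{x,x(v)\}$, so the partition cuts it, a contradiction. Hence $x(v)=x$ for all $v\in C_x\setminus\{x\}$.

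It follows that $C_x$ and $C_y$ are disjoint for distinct $x,y\in B$. This contradicts pairwise intersection, so $|B|=2$.

*Step 4: identify the pattern.* The two-element members $B$ and $B^v$ cover $V'$. Pairwise intersecting pairs form a triangle or a star. In the first case $\mathcal B$ is a triangle.

In the second case, let $h$ be the centre. Then $\{h,v\}\in\mathcal B$ for every $v\in V'\setminus\{h\}$, and no other member contains $h$. Some member omits $h$. It meets all these pairs, so it equals $V'\setminus\{h\}$.

In both cases $\mathcal B$ is a near-pencil. The edges of $\mathcal H$ are the minimal sets meeting every member of $\mathcal B$, and these form the same near-pencil. □

### B.3 Proof of Lemma 8

We first treat a near-pencil with rim $R$ of size $k$. Let $q$ be a power of two, and let $K$ be a binary vector space with $q$ elements. For each ordered pair $(v,w)$ of distinct rim slots, take two coordinates $i_{vw},j_{vw}\in K$. Assign $i_{vw}$ to the spoke of $v$ and $j_{vw}$ to the spoke of $w$.

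Write $z_v$ for the compound index of the spoke of $v$, and $z=(z_v)_{v\in R}$. Let the rim index be $\kappa\in\{0,1\}$. Define two involutions of $z$, acting on every pair of coordinates by

$$\Theta_0(i,j)=(i,\,i+j),\qquad \Theta_1(i,j)=(i+j,\,j).$$

The original and twisted tables are

$$T=\sum_{\kappa,z}X_h(z)\prod_{v\in R}X_v(z_v,\kappa),\qquad
\tilde T=\sum_{\kappa,z}X_h(z)\prod_{v\in R}X_v\big((\Theta_\kappa z)_v,\kappa\big).$$

Each has $W:=2q^{2k(k-1)}$ terms.

*Step 1: compress the twisted table.* For each $z$, take the neuron

$$X_h(z)\prod_{v\in R}\Big(X_v\big((\Theta_0z)_v,0\big)+X_v\big((\Theta_1z)_v,1\big)\Big).$$

There are $W/2$ of them, each of amplitude $2^{k/2}$. Their sum is $\tilde T$ plus one interference table for each non-constant choice $(\kappa_v)_{v\in R}\in\{0,1\}^R$.

Each interference table is a Kronecker product over the ordered pairs, and each factor is a sum of $q^2$ monomials. Some ordered pair has $\kappa_v=1$ and $\kappa_w=0$. In its factor both rim slots read $u=i+j$, so that factor equals

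$$\sum_{u\in K}\Big(\sum_{i\in K}X_h(i,i+u)\Big)X_v(u)X_w(u). \tag{3}$$

This is a sum of $q$ neurons of amplitude $\sqrt q$, with cost $q^{1+r/2}$. Subtracting all the interference gives

$$\delta:=\frac{\Phi_r(\tilde T)}{W}\ \le\ 2^{kr/2-1}+2^{k-1}q^{r/2-1}.$$

Since $kr<2$, we can fix $q$ so that $\delta<1$.

*Step 2: add the two tables.* Let $\Theta_\kappa$ also denote the induced permutation operator on functions of $z$. In the $L$-th Kronecker powers the rim index is $\kappa\in\{0,1\}^L$, and we put $\Theta_\kappa=\bigotimes_l\Theta_{\kappa_l}$. Since these are involutions,

$$T^{\otimes L}+\tilde T^{\otimes L}=\sum_\kappa\Big\langle(I+\Theta_\kappa)X_h,\ \bigotimes_{v\in R}X_v(\cdot,\kappa)\Big\rangle .$$

On one pair of coordinates, $\Theta_0$ has the orthogonal eigenbasis $\mathbf 1[i=a]\,\chi(j)$, and $\Theta_1$ has the orthogonal eigenbasis $\chi(i)\,\mathbf 1[j=a]$. Here $a\in K$, the characters $\chi$ of $K$ are real, and the eigenvalue is $\chi(a)=\pm1$. Every $\Theta_\kappa$ therefore has an orthonormal eigenbasis of product vectors $\phi=\bigotimes_{v\in R}\phi_v$. Hence

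$$T^{\otimes L}+\tilde T^{\otimes L}=2\sum_\kappa\ \sum_{\phi:\ \Theta_\kappa\phi=\phi}\langle X_h,\phi\rangle\prod_{v\in R}\langle X_v(\cdot,\kappa),\phi_v\rangle .$$

The normalized trace of $\Theta_\kappa$ is its fraction of fixed points, which is at most $q^{-L}$. The last display thus has at most $\frac12(1+q^{-L})W^L$ neurons, each of amplitude two.

*Step 3: subtract.* By Lemma 1,

$$\frac{\Phi_r(T^{\otimes L})}{W^L}\ \le\ 2^{r-1}(1+q^{-L})+\delta^L .$$

This is less than one for large $L$. Since $T^{\otimes L}$ is a near-pencil contraction of volume $W^L$, the near-pencil is compressible.

*Step 4: odd cycles.* The triangle is the case $k=2$. Let $\ell\ge5$ be odd and assume that $C_{\ell-2}$ is compressible. In the construction with $k=2$, replace the hub by a path of $\ell-2$ slots whose $\ell-3$ inner edges have range $q$. Each end of the path reads one spoke. Now $X_h(z)$ stands for the contraction of this path, and $T$ has pattern $C_\ell$ and volume $W=2q^{\ell+1}$.

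For a unit product vector $\phi$, the form $\langle X_h,\phi\rangle$ is a sum of products of amplitude one, with one product for each value of the inner indices. The aggregated neurons of Step 1 and the neurons of Step 2 therefore keep their relative costs.

It remains to price the two interference tables. For fixed $u$, the bracket in equation 3 joins the two ends of the path through the index $i$. After relabelling one end, it is $T_{C_{\ell-2}}(q)$. Each interference table thus costs at most $q^3\,\Phi_r(T_{C_{\ell-2}}(q))$, which is $o(W)$ by Lemma 4. So $\delta<1$ for large $q$, and Step 3 applies unchanged. □

### B.4 Proof of Proposition 11

Let $\zeta\in\mathbb F_4\setminus\mathbb F_2$, with $\mathbb F_4\subset\mathbb F_{16}$. For $\alpha\in\mathbb F_{16}^3$, define six linear forms by

$$(\ell_{10},\ell_{20},\ell_{30})^\top=\alpha,\qquad
(\ell_{11},\ell_{21},\ell_{31})^\top=\begin{pmatrix}\zeta&1&1\\1&\zeta&1\\1&1&\zeta\end{pmatrix}\alpha .$$

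The minors of the matrix are $1$, $\zeta$, $\zeta+1$, $\zeta^2+1$ and $\zeta(\zeta+1)^2$, all non-zero. Any three of the six forms are therefore independent.

View the forms as six points of the projective plane over $\mathbb F_4$. Each point lies on five lines, so every line through one of the six contains exactly one other. Split the six points into three pairs. The lines of two pairs meet at a point outside the six, and the line from there to a fifth point must contain the sixth. Thus *for any pairing, the spans of the three pairs contain a common non-zero form*.

Index the matrices by $\{0,1\}\times\mathbb F_{16}$. For each $\alpha$ and each $s\in\{\pm1\}^3$ with $s_1s_2s_3=1$, put

$$x_t=\big(e_{(0,\ell_{t0}(\alpha))}+s_t\,e_{(1,\ell_{t1}(\alpha))}\big)/\sqrt2 ,$$

and take the neuron $2(x_1^\top Ax_2)(x_2^\top Bx_3)(x_3^\top Cx_1)$. There are $16{,}384$ such neurons, each of amplitude two. Summing over $s$ leaves, with coefficient one, the monomials

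$$A_{(a,\ell_{1a}),(b',\ell_{2b'})}\ B_{(b,\ell_{2b}),(c',\ell_{3c'})}\ C_{(c,\ell_{3c}),(a',\ell_{1a'})}$$

in which the bits $(a',b',c')$ either equal $(a,b,c)$ or are its complement. By independence of the forms, monomials of the first kind sum over $\alpha$ to $\mathrm{tr}(ABC)$.

In each of the eight complementary cases, the three matrices read a pairing of the six forms. Let $u$ be the common form. The three spans are distinct, so they have bases $(u,x)$, $(u,y)$ and $(u,z)$ with $x+y+z=0$. After relabelling entries, the sum over $\alpha$ is

$$\sum_u\sum_{x+y+z=0}A(u,x)B(u,y)C(u,z)=\frac1{16}\sum_{u,\chi}\langle A(u,\cdot),\chi\rangle\langle B(u,\cdot),\chi\rangle\langle C(u,\cdot),\chi\rangle ,$$

where $\chi$ runs over the sixteen $\pm1$-valued additive characters. This uses $256$ neurons of amplitude four.

Subtracting all eight cases gives $16{,}384+2{,}048=18{,}432$ neurons. At $r=2/3$ their relative cost is

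$$2^{-1/3}+16^{-2/3}<0.952 .$$

Appendix A.3 gives $\varepsilon>\log(1/0.952)/\log32>0.014$. The lower bound is Lemma 2 with one uncut edge. □

### B.5 Proof of Theorem 12

Write $T=T_{\mathcal H}(d)$ and $\mu=\lambda\nu^{b/2}$. The input monomials are orthonormal, so the mean squared error is $\|T_\theta-T\|_F^2$ and $\mathbb E\|F(X)\|_2^2=N$. Minimizers exist because $\mathcal L$ is coercive. At a minimizer the factors of each neuron have equal norm, and hence

$$\mathcal L(\theta)=\tfrac12\|T_\theta-T\|_F^2+\mu\sum_i c_i^r .$$

*Part 1.* Flatten across a 2-colouring, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the flattened $T_\theta$. Mirsky's (1960) inequality states that $\|A-B\|_F^2\ge\sum_l(\sigma_l(A)-\sigma_l(B))^2$. Together with Rotfel'd's inequality, it gives

$$\mathcal L(\theta)\ge\sum_{l=1}^N g(\sigma_l),\qquad g(t):=\tfrac12(1-t)^2+\mu t^r .$$

A rescaled direct network attains $N\min_{t\ge0}g(t)$, so each of $\sigma_1,\dots,\sigma_N$ minimizes $g$. Since $g(1)=\mu<\frac12=g(0)$, all are positive. The flattening has rank at least $N$, so there are at least $N$ non-zero neurons.

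*Part 2.* For large $d$, the network of Theorem 9 fits within width $N$. Every minimizer therefore has $\mathcal L(\theta)=O(Nd^{-\varepsilon})$, which proves the error bound.

Now vary the amplitude of one non-zero neuron, keeping its direction fixed and its factors balanced. The second derivative of $\mathcal L$ in that amplitude is $1-\mu r(1-r)c_i^{r-2}$, and it must be non-negative. Thus

$$c_i\ge c_{\min}:=\big(\mu r(1-r)\big)^{1/(2-r)}>0 .$$

The number of non-zero neurons is at most $\mathcal L(\theta)/(\mu c_{\min}^r)=O(Nd^{-\varepsilon})$. □

## C PROOF OF THEOREM 13

*The programme.* Choose every $\rho$ real orthogonal. The logits of a clean network are

$$\sum_\rho \frac{y_\rho}{d_\rho}\,\chi_\rho(a_1\cdots a_nc^{-1})$$

for some real $y_\rho$, and its margin is $\min_{g\ne1}\sum_\rho y_\rho(1-\chi_\rho(g)/d_\rho)$.

By Schur orthogonality, the functions $\sqrt{d_\rho/|G|}\,\rho(\cdot)_{ij}$ form an orthonormal basis of $\mathbb R^G$. Expanding each trace in this basis shows that the table is the direct sum of the blocks

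$$y_\rho\,|G|^{\nu/2}\,d_\rho^{-1-\nu/2}\ T_{C_\nu}(d_\rho).$$

Project every slot of neuron $i$ onto the block of $\rho$, and call the resulting amplitude $c_{i\rho}$. The projected neurons compute that block. The argument for equation 1, with $k=\nu$ and $\nu r/2\ge1$, gives $\sum_\rho c_{i\rho}^r\le c_i^r$. Therefore

$$\|\theta\|_{2,b}^b\ \ge\ \nu^{b/2}\sum_\rho\sum_i c_{i\rho}^r\ \ge\ (\nu|G|)^{b/2}\sum_\rho P(d_\rho)\,|y_\rho|^r . \tag{4}$$

Equality is attained by using an optimal balanced decomposition in each block, which exists by Lemma 1. Rescaling $y$ gives the stated value.

*The prices.* If $n$ is odd, then $C_\nu$ is 2-colourable. Lemma 2 gives price $d^\nu$ in this case, and also whenever $r=1$. If $n$ is even, a suitable partition leaves exactly one edge uncut, so Lemma 2 gives the lower bound $d^{\nu-1+r}$. For $b<\nu$, the upper bound is the last assertion of Theorem 9.

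*The ranks.* Choose $d_0$ so that $\Psi_r(T_{C_\nu}(d))<d^\nu$ for all $d\ge d_0$. The optimal margin is positive, since the indicator of the identity is a class function. A maximizer must therefore exhaust the budget of the programme, and both inequalities in equation 4 are equalities. Whenever $y_\rho\ne0$, its projected neurons are, after a common rescaling, an optimal decomposition of $T_{C_\nu}(d_\rho)$.

Suppose that in some slot all their weights have matrix rank at most one. Split that slot into a row slot and a column slot. As $\|xy^\top\|_F=\|x\|_2\|y\|_2$, we obtain a decomposition, with the same amplitudes, of the path with $\nu$ edges. A path is 2-colourable, so Lemma 2 gives price at least $d_\rho^\nu$. For $d_\rho\ge d_0$ this contradicts optimality. □
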